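\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ks}[1]{\textbf{K$*$#1}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\true}{\mathbf{true}}
\begin{document}

\title{Belief revision by corrections and defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freund and Lehmann showed that AGM revision reduces to rational inference if
the outcome of a belief-contravening revision is independent of the theory
revised. Two consequences of their postulate are studied here, for consistent
propositional theories. One says that revision is a function of the belief set
in every sublanguage. The other is a Darwiche--Pearl condition, imposed only on
inputs that share no vocabulary. Suppose that every degree of surprise can be
reproduced with unused letters. Then the two postulates hold if and only if all
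theories are revised by one fixed ranking of finite corrections and default
assumptions. If there are infinitely many letters and all literals are treated
alike, only Dalal's revision and its truncations remain. A revision of a finite
language is distance-based if and only if it has a symmetric extension to three
copies of the language that satisfies the two postulates with respect to those
copies.
\end{abstract}

\section{Introduction}

\subsection{Revision with two arguments}

In the framework of Alchourr\'on, G\"ardenfors and Makinson~\cite{AGM}, an
agent that holds a theory $K$ and learns a formula $\varphi$ comes to hold a
theory $K*\varphi$. Freund and Lehmann~\cite{FL} read $*$ as a single operation
on two arguments, and call this the \emph{static} viewpoint. We adopt it, in
the following setting.
\begin{itemize}
\item The language $L$ is classical and propositional. The theories that are
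revised are consistent, but need not be finitely axiomatizable.
\item The letters of $L$ are partitioned into finite, nonempty \emph{topics}.
A \emph{vocabulary} is a finite union of topics, and $L_X$ is the set of
formulas over the vocabulary $X$. Two formulas are \emph{unrelated} if no topic
has letters in both.
\end{itemize}
The reader may take each topic to be one letter. Larger topics are needed only
for Theorem~\ref{th:three}.

\subsection{The AGM postulates}

We write $K+\varphi$ for $\Cn(K,\varphi)$, and we let a formula $\alpha$ stand
for $\Cn(\alpha)$ where a theory is expected. A \emph{revision} always means an
operation with the following properties.
\begin{itemize}
\item[] \Ks{1}\quad $K*\varphi$ is closed under logical consequence.
\item[] \Ks{2}\quad $\varphi\in K*\varphi$.
\item[] \Ks{3}\quad $K*\varphi\subseteq K+\varphi$.
\item[] \Ks{4}\quad If $\neg\varphi\notin K$, then $K+\varphi\subseteq K*\varphi$.
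\item[] \Ks{5}\quad If $\varphi$ is consistent, so is $K*\varphi$.
\item[] \Ks{6}\quad If $\varphi$ and $\psi$ are equivalent, then $K*\varphi=K*\psi$.
\item[] \Ks{7}\quad $K*(\varphi\wedge\psi)\subseteq(K*\varphi)+\psi$.
\item[] \Ks{8}\quad If $\neg\psi\notin K*\varphi$, then
$(K*\varphi)+\psi\subseteq K*(\varphi\wedge\psi)$.
\end{itemize}
The revision of $K$ by $\varphi$ is \emph{severe} if $\neg\varphi\in K$, and
\emph{mild} otherwise.

A \emph{rank function} is a map $r$ from the consistent formulas to a linearly
ordered set that respects equivalence and satisfies
$r(\varphi\vee\psi)=\min(r(\varphi),r(\psi))$. Up to the names of its values,
it is the same thing as a rational, consistency-preserving inference relation.
We use the representation of Grove~\cite{Grove} and of G\"ardenfors and
Makinson~\cite{GM} in this form.

\begin{theorem}[\cite{Grove,GM}]\label{th:grove}
An operation $*$ is a revision iff for each $K$ there is a rank function
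$\rho(K,\cdot)$ such that $\rho(K,\varphi)=\rho(K,\true)$ exactly when
$\neg\varphi\notin K$, and
\begin{equation}\label{eq:rev}
\psi\in K*\varphi\quad\text{iff}\quad
\varphi\models\psi\ \text{ or }\ \rho(K,\varphi)<\rho(K,\varphi\wedge\neg\psi).
\end{equation}
\end{theorem}

For consistent $\varphi$ and $\psi$, write $\varphi\le_K\psi$ if
$\neg\varphi\notin K*(\varphi\vee\psi)$. By~(\ref{eq:rev}) this means
$\rho(K,\varphi)\le\rho(K,\psi)$. The strict part of this total preorder is
$<_K$ and its equivalence is $\approx_K$. Theorem~\ref{th:grove} provides no
link between the preorders of different theories.

\subsection{The price of minimal influence}

Freund and Lehmann list three matters on which these postulates say too
little: what a severe revision should retain, how the outcome depends on $K$,
and how revisions iterate. They add the postulate of \emph{minimal influence}.
\begin{itemize}
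\item[] \Ks{9}\quad If $\neg\varphi\in K\cap K'$, then $K*\varphi=K'*\varphi$.
\end{itemize}
They prove that the resulting revisions correspond to the rational,
consistency-preserving relations. A surprised agent discards its theory and
adopts the default consequences of the input. They also prove that \Ks{9}
implies the postulates (C1), (C3) and (C4) of Darwiche and Pearl.

This settles the second and third matters at the expense of the first. An agent
that was wrong about the weather forgets where it parked its car. The opposite
policy is \emph{minimal change}, as in Dalal's revision~\cite{Dalal}, which
alters as few letters as possible in a model of $K$. One would like to know
which other policies are open to a static agent, and whether minimal change can
be derived from principles that do not already describe it.

We answer both questions relative to two consequences of \Ks{9}. Neither
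mentions a distance, and neither requires a severe revision to retain anything.
Our main result is that, under a richness assumption called calibration, they
allow exactly the combinations of minimal change with minimal influence. The
agent has one ranking, the same for all theories, of finite corrections and of
default assumptions. It meets each input in the way ranked best.

\subsection{Plan of this paper}

Section~\ref{sec:prev} reviews related postulates. Section~\ref{sec:post}
introduces ours, shows that a part of \Ks{9} follows from them, and defines
calibration. Section~\ref{sec:rep} proves the representation theorem.
Section~\ref{sec:cons} applies it to arbitrary languages, to distances, to
retention and to symmetric revisions. Section~\ref{sec:example} shows that
calibration cannot be omitted. Section~\ref{sec:close} discusses the meaning of
the results and lists open questions.

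\section{Related postulates previously proposed}\label{sec:prev}

\subsection{Postulates for distances}

A \emph{pseudo-distance} is a map $d$ from pairs of models to a linearly
ordered set with a least element $0$, such that $d(a,b)=0$ iff $a=b$. In a
finite language it defines a revision, which selects the models of $\varphi$
closest to the models of $K$. Lehmann, Magidor and Schlechta~\cite{LMS}
characterize these revisions by conditions on loops of unbounded length.
Schlechta~\cite{Schlechta} and Ben-Naim~\cite{BenNaim} show, for several
families of the underlying operations on sets of models, that no finite list of
universal conditions can do this work.

Particular distances have been axiomatized. Peppas, Williams and
Antoniou~\cite{PWA} treat the parametrised difference operators, which include
Dalal's. Haret~\cite{Haret} characterizes Dalal's operator by symmetry
postulates and two more. One says that changing additional letters makes a
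model less plausible. The other reduces the revision of any formula to that of
one complete formula, by forming symmetric differences of models. Below,
monotonicity of the cost and minimization over the models of $K$ are
conclusions. Invariance under changes of notation is studied by Marquis and
Schwind~\cite{MS}.

\subsection{Postulates for relevance and iteration}

Parikh's axiom~\cite{Parikh} concerns theories that split into two parts with
disjoint vocabularies. On its strong reading~\cite{PWCF}, an input about the
first part leaves the second intact, and the second has no effect on the
revision of the first. Kern-Isberner and Brewka~\cite{KB} express similar
requirements on epistemic states by marginalization. Our first postulate is the
``no effect'' half of Parikh's axiom, without the hypothesis that the theory
splits.

Aravanis, Peppas and Williams~\cite{APW} show that the postulates of Darwiche
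and Pearl~\cite{DP} conflict with Parikh's axiom, and that Dalal's operator
violates them. Our second postulate is a fragment of the Darwiche--Pearl
postulates that escapes this conflict.

\section{Two consequences of minimal influence}\label{sec:post}

\subsection{The postulates}

The first postulate is \emph{locality}.
\begin{itemize}
\item[] \Ks{10}\quad If $\varphi\in L_X$ and $K\cap L_X=K'\cap L_X$, then
$(K*\varphi)\cap L_X=(K'*\varphi)\cap L_X$.
\end{itemize}
Any description of an agent omits some of the topics on which it has opinions.
The postulate says that the static viewpoint survives such omissions. An
observer who speaks only $L_X$ still sees an agent whose belief set determines
its revisions.

The second postulate concerns iteration.
\begin{itemize}
\item[] \Ks{11}\quad If $\varphi$ and $\psi$ are unrelated, $\neg\psi\notin K$
and $\neg\psi\notin K*\varphi$, then
\[K*\varphi\ \subseteq\ (K*\psi)*\varphi\ \subseteq\ (K*\varphi)*\psi.\]
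\end{itemize}
Here $\psi$ is about other matters and surprises the agent neither before nor
after $\varphi$. Hearing it first should cost no conclusion, and should yield
no more than hearing it second.

The two inclusions hold for the epistemic states of Darwiche and Pearl even
when the inputs are related. Suppose that some most plausible model of
$\varphi$ satisfies $\psi$. By the semantic forms of (C1), (C3) and
(C4)~\cite{DP}, revision by $\psi$ keeps every such model most plausible among
the models of $\varphi$, and promotes no new model to that status. For a static
agent, however, the restriction to unrelated inputs matters.

\begin{proposition}\label{pr:nine}
Any revision that satisfies \Ks{9} satisfies \Ks{10} and \Ks{11}. Without the
condition that $\varphi$ and $\psi$ be unrelated, \Ks{11} is equivalent to
\Ks{9}.
\end{proposition}

\begin{proof}
Assume \Ks{9}. In \Ks{10} the two revisions are both severe, hence equal, or
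both expansions. For the unrestricted \Ks{11}, the middle term equals the first
if $\neg\varphi\in K$, and the last otherwise.

Now assume the unrestricted \Ks{11}. Let $\varphi$ be consistent,
$\neg\varphi\in K$ and $\neg\theta\notin K$. Taking $\psi=\theta\vee\varphi$
gives $(K+\theta)*\varphi=K*\varphi$. If distinct theories $K$ and $K'$ contain
$\neg\varphi$, some $\theta$ is true in a model of $K$ and false in a model of
$K'$. The theory $M=(K+\theta)\cap(K'+\neg\theta)$ satisfies
$M+\theta=K+\theta$ and $M+\neg\theta=K'+\neg\theta$. Hence
$K*\varphi=M*\varphi=K'*\varphi$.
\end{proof}

Let $P(K,\varphi)=\{\theta\mid\neg\theta\notin K*\varphi\}$ be the set of
formulas that the revision leaves possible. It is closed under weakening, and
it contains a disjunction only if it contains a disjunct. We shall use \Ks{11}
as follows. If $\psi\in P(K,\varphi)$ is unrelated to $\varphi$ and consistent
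with $K$, then
\begin{itemize}
\item[(A)] $P(K+\psi,\varphi)\subseteq P(K,\varphi)$;
\item[(B)] every $\theta\in P(K,\varphi)$ that implies $\psi$ is in
$P(K+\psi,\varphi)$.
\end{itemize}
In the proofs, a letter or formula is \emph{fresh} if its topics are distinct
from those of all formulas and vocabularies under discussion.

\subsection{First consequences: losing an unrelated belief}

The two postulates permit the loss of unrelated beliefs. When this happens, the
new possibilities do not depend on the theory.

\begin{proposition}\label{pr:loss}
Let there be infinitely many topics, and let $*$ satisfy \Ks{10} and \Ks{11}.
If $\psi\in K\setminus(K*\varphi)$ and $\psi'\in K'\setminus(K'*\varphi)$ are
both unrelated to $\varphi$, then $K'*\varphi\subseteq(K*\varphi)+\neg\psi$.
\end{proposition}

In particular, two theories that lose the same unrelated $\psi$ have the same
revision by $\varphi\wedge\neg\psi$. This is an instance of \Ks{9}.

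\begin{proof}
Write $P(K)$ for $P(K,\varphi)$. We first prove the following.
\begin{itemize}
\item[($\dagger$)] Let $\gamma\in P(\alpha)$ be unrelated to $\varphi$, let
$\alpha\models\neg\gamma$, and let $\beta$ be consistent with
$\beta\models\alpha$. Then $P(\beta)\subseteq P(\alpha)$, and every member of
$P(\alpha)$ that implies $\gamma$ is in $P(\beta)$.
\end{itemize}
To check this for a given formula, take a fresh letter $y$ and put
$M=\Cn(\alpha\wedge(y\to\beta))$. Then $M+(\gamma\vee y)=\Cn(\beta\wedge y)$.
Away from the topic of $y$, these two theories agree with $\alpha$ and $\beta$
respectively. Apply (A) and (B) to $\gamma\vee y$, and use \Ks{10}.

Let $\sigma\notin(K*\varphi)+\neg\psi$, so that
$\theta=\neg\sigma\wedge\neg\psi$ is in $P(K)$. It suffices to show
$\theta\in P(K')$. By \Ks{10} we may replace $K$ and $K'$ by formulas $\alpha$
and $\alpha'$ that axiomatize them on a vocabulary containing the letters of
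$\varphi,\psi,\psi',\sigma$. Choose literals $\ell,\ell'$ from two fresh topics
with $\theta\wedge\ell\in P(\alpha)$ and $\neg\psi'\wedge\ell'\in P(\alpha')$.
Put $\gamma=\ell\vee\ell'$. By ($\dagger$), applied to $\neg\psi$ and to
$\neg\psi'$,
\[\theta\wedge\ell\in P(\alpha\wedge\neg\gamma)\quad\text{and}\quad
\neg\psi'\wedge\ell'\in P(\alpha'\wedge\neg\gamma).\]
So both sets contain $\gamma$. With $y$ fresh, let
$M=\Cn(((\alpha\wedge y)\vee(\alpha'\wedge\neg y))\wedge\neg\gamma)$. One of
$y,\neg y$ is in $P(M)$, so $\gamma\in P(M)$ by (A) and \Ks{10}. Hence
$\gamma\in P(\eta)$, where $\eta=(\alpha\vee\alpha')\wedge\neg\gamma$. Now
($\dagger$), applied to $\eta$ and $\gamma$, gives first
$\theta\wedge\ell\in P(\eta)$ and then
$\theta\wedge\ell\in P(\alpha'\wedge\neg\gamma)$. By \Ks{10},
$\theta\in P(\alpha')$.
\end{proof}

\subsection{Calibration}\label{sec:cal}

To obtain a representation we must compare the surprises of different theories.
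A revision is \emph{calibrated} if, for every vocabulary $X$ and all consistent
$\alpha,\varphi\in L_X$, there are consistent $\varepsilon,\chi$ over a
vocabulary disjoint from $X$ such that
\[\varphi\approx_{\alpha\wedge\varepsilon}\chi .\]
That is, learning $\varphi$ while believing $\alpha$ is exactly as surprising
as some event on other topics. Measuring beliefs against an extraneous scale is
a familiar device in decision theory~\cite{AA}.

Calibration is an assumption of richness, and it requires infinitely many
topics. It holds whenever each vocabulary can be exchanged with a disjoint one
by an involutive renaming $\pi$ that leaves $*$ invariant: take
$\varepsilon=\pi\alpha$ and $\chi=\pi\varphi$. It does not require such
symmetries. A weighted Hamming distance with positive integer weights is
calibrated as soon as infinitely many letters have weight one.

\section{Representation by corrections and defaults}

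\subsection{Representation result}\label{sec:rep}

Let $W_X$ be the set of truth assignments to $X$, and let $K|X$ be the set of
those consistent with $K$. We identify an assignment with the conjunction of
its literals. Assignments to disjoint vocabularies are combined by
juxtaposition.

A \emph{correction} is a pair $t=(u,v)$ of assignments to one vocabulary $S$
that differ on every topic of $S$. It applies to the models that satisfy $u$,
and replaces $u$ by $v$. Its \emph{parts} are its restrictions to vocabularies
contained in $S$. The empty correction is denoted by $\emptyset$. For
$a,b\in W_X$, let $\delta(a,b)$ be the correction that turns $a$ into $b$. If
topics are single letters, a correction is just a finite consistent set of
literals to be reversed.

A \emph{ranking} is a pair $(c,r)$ of maps into one linearly ordered set, where
\begin{itemize}
\item $c$ is defined on corrections, and $c(s)<c(t)$ whenever $s$ is a proper
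part of $t$;
\item $r$ is a rank function, and $c(\emptyset)<r(\true)$.
\end{itemize}
We call $c(t)$ the cost of $t$, and $r(\varphi)$ the default rank of $\varphi$.
Put
\begin{equation}\label{eq:rho}
\rho(K,\varphi)=\min\bigl(\{r(\varphi)\}\cup
\{c(t)\mid t\text{ turns a model of }K\text{ into a model of }\varphi\}\bigr).
\end{equation}
If $\varphi\in L_X$ and $t$ turns a model of $K$ into a model of $\varphi$,
then so does the part of $t$ within $X$. The minimum therefore exists, and
\begin{equation}\label{eq:rhoX}
\rho(K,\varphi)=\min\{\min(c(\delta(a,b)),r(b))\mid a\in K|X,\ b\in W_X,\
b\models\varphi\}.
\end{equation}
Each $\rho(K,\cdot)$ is a rank function. It takes its least value
$c(\emptyset)$ exactly on the formulas consistent with $K$. By
Theorem~\ref{th:grove}, equation~(\ref{eq:rev}) defines a revision. Revisions
obtained in this way will be called \emph{ranked}.

If all default ranks lie below the costs of all nonempty corrections, we obtain
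the revisions of Freund and Lehmann. If they lie above all costs, we obtain
revision by minimal change. In general the two scales may be interleaved in any
way, with ties.

\begin{theorem}\label{th:main}
Every ranked revision satisfies \Ks{10} and \Ks{11}. Every calibrated revision
that satisfies \Ks{10} and \Ks{11} is ranked.
\end{theorem}

\begin{proof}[Proof of the first claim]
\Ks{10} follows from~(\ref{eq:rhoX}). Under the hypotheses of \Ks{11}, put
$K'=K+\psi$ and $\lambda=\rho(K,\varphi)=\rho(K,\varphi\wedge\psi)$. We need
two facts about consistent formulas $\theta$.
\begin{itemize}
\item[(i)] $\rho(K',\theta)\ge\rho(K,\theta)$.
\item[(ii)] If $\theta\models\varphi\wedge\psi$ and $\rho(K,\theta)=\lambda$,
then $\rho(K',\theta)=\lambda$.
\end{itemize}
The first is clear, and so is the second if $r(\theta)=\lambda$. Otherwise a
correction of cost $\lambda$ turns a model $k$ of $K$ into a model of $\theta$.
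It touches only topics of $\varphi$, or else a proper part of it would reach
$\varphi$ at a cost below $\lambda$. So $k$ already satisfies $\psi$, which
proves (ii).

It follows that $\rho(K',\varphi)=\lambda$, and then (i) gives
$K*\varphi\subseteq K'*\varphi$. If $\sigma\notin(K*\varphi)+\psi$, then (ii)
applies to $\theta=\varphi\wedge\psi\wedge\neg\sigma$ and shows that
$\sigma\notin K'*\varphi$.
\end{proof}

For the rest of this subsection, $*$ is calibrated and satisfies \Ks{10} and
\Ks{11}. We first put all theories on one scale, then show that this scale
comes from a distance, and finally split the distance into corrections and
defaults.

\begin{lemma}\label{le:scale}
There is a map $\rho(K,\varphi)$, defined for consistent $\varphi$ and with
values in a single linearly ordered set, such that
\begin{itemize}
\item[(a)] $\varphi\le_K\psi$ iff $\rho(K,\varphi)\le\rho(K,\psi)$;
\item[(b)] if $\varphi\in L_X$ and $K|X=K'|X$, then
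$\rho(K,\varphi)=\rho(K',\varphi)$;
\item[(c)] every value of $\rho$ equals $\rho(\varepsilon,\chi)$ for formulas
$\varepsilon,\chi$ that avoid any prescribed vocabulary.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{problem} is a triple $Q=(X,\alpha,\varphi)$ with $\alpha,\varphi$
consistent formulas of $L_X$. Problems are \emph{disjoint} if their
vocabularies are. For disjoint $Q$ and $R=(Y,\beta,\psi)$, write
$Q\sqsubseteq R$ if $\varphi\le_{\alpha\wedge\beta}\psi$. On finitely many
pairwise disjoint problems this relation is total and transitive. Indeed, by
\Ks{10}, all the comparisons can be made in the theory generated by all their
second components.

A \emph{match} of $Q$ is a disjoint problem $Q'$ with
$Q\sqsubseteq Q'\sqsubseteq Q$. Calibration, applied to a larger $X$, gives
matches that avoid any prescribed vocabulary. By transitivity, two disjoint
matches of $Q$ match each other. Consequently any two matches of $Q$ compare
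alike with a problem $R$ disjoint from both: each compares with $R$ as a third,
fresh match of $Q$ does.

For arbitrary problems put $Q\le R$ if $Q'\sqsubseteq R'$, where $Q'$ and $R'$
are disjoint matches of $Q$ and $R$. The choice of matches is immaterial, since
any two choices can be changed, one member at a time, into the same fresh
choice. Using pairwise disjoint matches, we see that $\le$ is a total preorder.
Problems with a common match are equivalent in it. In particular, a problem is
equivalent to each of its matches.

Let $\rho(K,\varphi)$ be the class of $(X,\alpha,\varphi)$, where
$\varphi\in L_X$ and $\alpha$ axiomatizes $K\cap L_X$. If $X$ is enlarged, a
match of the new problem is a match of the old one, by \Ks{10}. So the class
does not depend on $X$, and (b) and (c) follow. For (a), let
$\varphi,\psi\in L_X$. Take disjoint matches $(Z,\varepsilon,\chi)$ of
$(X,\alpha,\varphi)$ and $(Z',\varepsilon',\chi')$ of $(X,\alpha,\psi)$. In
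$M=\Cn(\alpha\wedge\varepsilon\wedge\varepsilon')$ we have
$\varphi\approx_M\chi$ and $\psi\approx_M\chi'$. By \Ks{10},
$\varphi\le_K\psi$ iff $\varphi\le_M\psi$, iff $\chi\le_M\chi'$, iff
$\rho(K,\varphi)\le\rho(K,\psi)$.
\end{proof}

A problem with third component $\true$ is below every problem. Thus $\rho$ has
a least value $0$, and $\rho(K,\varphi)=0$ iff $\neg\varphi\notin K$.

\begin{lemma}\label{le:min}
For consistent $\alpha,\alpha',\varphi$,
\[\rho(\alpha\vee\alpha',\varphi)=\min(\rho(\alpha,\varphi),\rho(\alpha',\varphi)).\]
\end{lemma}

\begin{proof}
Suppose that $\rho(\alpha,\varphi)<\rho(\alpha\vee\alpha',\varphi)$. Take fresh
$\varepsilon,\chi$ with $\rho(\varepsilon,\chi)=\rho(\alpha,\varphi)$, and then
a fresh letter $y$. For one of the literals $\ell\in\{y,\neg y\}$ we have
$\chi\wedge\ell\approx_\varepsilon\chi$. Put
\[M=\Cn\bigl(((\alpha\wedge\ell)\vee(\alpha'\wedge\neg\ell))\wedge\varepsilon\bigr).\]
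On the topics of $\varepsilon,\chi,y$ this theory agrees with $\varepsilon$, so
$\chi\wedge\ell\approx_M\chi$. Away from the topic of $y$ it agrees with
$(\alpha\vee\alpha')\wedge\varepsilon$, so $\chi<_M\varphi$. Hence
$P(M,\varphi\vee\chi)$ contains $\ell$ and does not contain $\varphi$. But
$\varphi\approx_{M+\ell}\chi$, so $\varphi\in P(M+\ell,\varphi\vee\chi)$. This
contradicts (A). The same argument applies to $\alpha'$, and we have
proved~$\le$.

For $\ge$, take fresh $\varepsilon,\chi$ with
$\rho(\varepsilon,\chi)=\rho(\alpha\vee\alpha',\varphi)$, and define $M$ as
above with $\ell$ a fresh letter $y$. Now $\varphi\approx_M\chi$, so
$P(M,\varphi\vee\chi)$ contains $\varphi\wedge y$ or $\varphi\wedge\neg y$. In
the first case (B) gives $\varphi\le_{M+y}\chi$, that is,
$\rho(\alpha,\varphi)\le\rho(\varepsilon,\chi)$. In the second it gives the
same inequality for~$\alpha'$.
\end{proof}

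For assignments $a,b$ to the same vocabulary, write $d(a,b)=\rho(a,b)$. By
Lemmas~\ref{le:scale} and~\ref{le:min}, for $\varphi\in L_X$,
\begin{equation}\label{eq:dist}
\rho(K,\varphi)=\min\{d(a,b)\mid a\in K|X,\ b\in W_X,\ b\models\varphi\}.
\end{equation}
If $Z$ is disjoint from $X$ and $e\in W_Z$, then $\rho(ae,b)=\rho(a,b)$, and
therefore
\begin{equation}\label{eq:ext}
d(a,b)=\min\{d(ae,bf)\mid f\in W_Z\}.
\end{equation}
In particular, restricting a pair to a smaller vocabulary never increases $d$.

Call $(a,b)$ \emph{loose} if $d(ae,bf)=d(a,b)$ for some such $Z$ and some
distinct $e,f\in W_Z$. Otherwise call it \emph{tight}. By~(\ref{eq:ext}),
\begin{equation}\label{eq:tight}
d(ae,be)=d(a,b)\quad\text{for all }e,\text{ if }(a,b)\text{ is tight.}
\end{equation}
The next lemma is the source of the defaults. If a further change can be made
for free, then the starting point was of no help in reaching $b$.

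\begin{lemma}\label{le:loose}
If $a,b\in W_X$ and $(a,b)$ is loose, then $d(a',b)\le d(a,b)$ for every
$a'\in W_X$.
\end{lemma}

\begin{proof}
Let $\lambda=d(a,b)=d(ae,bf)$ with $e\ne f$, and suppose $d(a',b)>\lambda$.
Take fresh $\varepsilon,\chi$ with $\rho(\varepsilon,\chi)=\lambda$, and then a
fresh letter $y$. Put
\[M=\Cn\bigl(((a\wedge\neg y)\vee(a'\wedge y))\wedge e\wedge\varepsilon\bigr),
\qquad\varphi=b\vee\chi,\qquad\psi=f\vee y.\]
The formulas $\varphi$ and $\psi$ are unrelated. Since $e\ne f$, we have
$M+\psi=\Cn(a'\wedge y\wedge e\wedge\varepsilon)$, which is consistent. By
Lemmas~\ref{le:scale} and~\ref{le:min},
$\rho(M,b)=\rho(M,bf)=\rho(M,\chi)=\lambda$. So $bf\in P(M,\varphi)$, and $bf$
implies $\psi$. By (B), $bf\in P(M+\psi,\varphi)$. Hence $b\le_{M+\psi}\chi$,
which says that $d(a',b)\le\lambda$. This is a contradiction.
\end{proof}

\begin{lemma}\label{le:finite}
For every nonempty vocabulary $X$ there is a ranking $(c,r)$ for the language
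$L_X$ such that $d(a,b)=\min(c(\delta(a,b)),r(b))$ for all $a,b\in W_X$.
\end{lemma}

\begin{proof}
For $b\in W_X$ put $r(b)=\max_{a\in W_X}d(a,b)$, which exceeds $0$. Extend $r$
to formulas by taking minima. Let $\mu$ be the largest of the $r(b)$. By
Lemma~\ref{le:scale}(c) and~(\ref{eq:dist}), there are assignments $e,f$ to a
vocabulary disjoint from $X$ with $d(e,f)=\mu$. For a correction $t=(u,v)$
within $X$, define
\[c_0(t)=d(uf,vf).\]
Thus $t$ is measured in a context, $f$, that is too implausible for defaults to
interfere. Call $t$ \emph{cheap} if $c_0(t)<\mu$. The empty correction is
cheap, with $c_0(\emptyset)=0$, and parts of cheap corrections are cheap.

If $t=(u,v)$ is cheap, then $(uf,vf)$ is tight. Otherwise Lemma~\ref{le:loose}
would give
\[\mu=d(e,f)\le d(ue,vf)\le d(uf,vf)<\mu.\]
This has two consequences. First, if $s$ is a proper part of a cheap $t$, then
$c_0(s)<c_0(t)$, because the pair that defines $c_0(s)$ is tight. Second, if
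$\delta(a,b)=t$ is cheap, then~(\ref{eq:tight}) gives
$d(a,b)\le d(af,bf)=c_0(t)$.

Add new values $\infty_1<\infty_2<\cdots$ above all values of $\rho$. Put
$c(t)=c_0(t)$ for cheap $t$. For other $t$ put $c(t)=\infty_n$, where $n$ is
the number of topics of $t$. Then $(c,r)$ is a ranking, and
$d(a,b)\le\min(c(\delta(a,b)),r(b))$.

It remains to prove equality when $d(a,b)<r(b)$. In this case $(a,b)$ is tight,
by Lemma~\ref{le:loose}. For $t=\delta(a,b)$ we obtain
$c_0(t)\le d(af,bf)=d(a,b)<\mu$. So $t$ is cheap and $c(t)\le d(a,b)$.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem~\ref{th:main}]
Let $\Omega$ be the disjoint union of the set of corrections and the set of
consistent formulas. For each nonempty $X$, Lemma~\ref{le:finite} gives a total
preorder $\preceq_X$ on the members of $\Omega$ that lie within $X$. Take an
ultrafilter on the set of nonempty vocabularies that contains all the sets
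$\{X\mid X\supseteq Y\}$. Put $x\preceq x'$ if $x\preceq_X x'$ for almost all
$X$. This is a total preorder on $\Omega$. Let $c$ and $r$ send corrections and
formulas to their classes. Each condition in the definition of a ranking
involves finitely many members of $\Omega$, so $(c,r)$ is a ranking.

Fix $K$ and consistent $\varphi,\psi\in L_Y$. Let $F_\varphi$ consist of
$\varphi$ and the corrections within $Y$ that turn a model of $K$ into a model
of $\varphi$. Define $F_\psi$ likewise. For every nonempty $X\supseteq Y$,
equations~(\ref{eq:rhoX}) and~(\ref{eq:dist}) and Lemma~\ref{le:finite} show
that $\varphi\le_K\psi$ iff some member of $F_\varphi$ is $\preceq_X$ all
members of $F_\psi$. These sets are finite and do not depend on $X$, so the
same holds for $\preceq$. Hence $(c,r)$ defines $*$.
\end{proof}

\subsection{Consequences of the representation theorem}\label{sec:cons}

Our first consequence applies to any language, finite or infinite. It shows
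that calibration excludes no ranking, provided new topics may be added. If $L'$
consists of the topics of $L$ and some others, the \emph{restriction} to $L$ of
a revision $*'$ on $L'$ is given by $K*\varphi=(\Cn(K)*'\varphi)\cap L$.

\begin{theorem}\label{th:ext}
A revision is ranked iff it is the restriction of a calibrated revision that
satisfies \Ks{10} and \Ks{11}.
\end{theorem}

\begin{proof}
By~(\ref{eq:rhoX}), a restriction of a ranked revision is ranked. With
Theorem~\ref{th:main} this proves one direction.

Conversely, let $(c,r)$ define $*$ on $L$. Let $L'$ consist of copies of $L$
indexed by the natural numbers, each divided into topics like $L$. Identify $L$
with copy $0$. Add new top values $\infty_1<\infty_2<\cdots$. A correction
within one copy keeps its cost. Any other correction, on $n$ topics, costs
$\infty_n$. For a consistent $\varphi\in L'$, let $\bar\varphi\in L$ be
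obtained by erasing the indices. Give $\varphi$ the default rank
$r(\bar\varphi)$ if $\bar\varphi$ is consistent, and $\infty_1$ otherwise.

This is a ranking, and by~(\ref{eq:rhoX}) its revision restricts to $*$. It is
invariant under permutations of the indices, so its revision is calibrated, as
noted in Section~\ref{sec:cal}.
\end{proof}

To obtain a distance, three copies suffice. The loop conditions of~\cite{LMS},
of all lengths, then follow from \Ks{10}, \Ks{11} and symmetry.

\begin{theorem}\label{th:three}
Let $L$ have finitely many letters. Let $L^3$ have three topics, each a copy of
the set of letters of $L$. A revision on $L$ is defined by a pseudo-distance
iff it is the restriction to one copy of a revision on $L^3$ that satisfies
\Ks{10} and \Ks{11} and is invariant under permutations of the copies.
\end{theorem}

\begin{proof}
Regard $L$ as having a single topic. A pseudo-distance then assigns costs to
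the corrections. With a constant default rank above all costs, it is a ranking.
Apply the construction of Theorem~\ref{th:ext} with three copies.

Conversely, for consistent formulas of $L$, put
$(\alpha,\varphi)\le(\beta,\psi)$ if
$\varphi^i\le_{\alpha^i\wedge\beta^j}\psi^j$, where superscripts denote copies
and $i\ne j$. By invariance the choice of $i,j$ is immaterial, and the relation
is total and reflexive. It is transitive by \Ks{10}, since three pairs can be
placed on the three copies. Let $\rho(\alpha,\varphi)$ be the class of
$(\alpha,\varphi)$. In the theory $\alpha^0\wedge\alpha^1$ the formulas
$\psi^0$ and $\psi^1$ are tied. Hence $\varphi\le_\alpha\psi$ iff
$\rho(\alpha,\varphi)\le\rho(\alpha,\psi)$.

Now repeat the proof of Lemma~\ref{le:min}, with $\alpha,\alpha',\varphi$ on
copy $0$, with $\varepsilon,\chi$ on copy $1$, and with $y$ on copy $2$. That
proof uses $\rho$ only to compare $\varphi$ with $\chi$, in theories whose
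restriction to the first two copies has the form
$\beta^0\wedge\varepsilon^1$. It therefore applies unchanged, and
yields~(\ref{eq:dist}). The least value of $\rho$ is taken exactly at the mild
pairs, so $d$ is a pseudo-distance.
\end{proof}

There is no conflict with~\cite{Schlechta,BenNaim}, because the condition
asserts the existence of an extension.

We turn to retention. The following postulate is the other half of Parikh's
axiom, again without splitting. Conditions of this kind are considered for
update by Herzig and Rifi~\cite{HR}.
\begin{itemize}
\item[] \Ks{12}\quad If $\psi\in K$ is unrelated to $\varphi$, then
$\psi\in K*\varphi$.
\end{itemize}
It removes the defaults, and gives a counterpart for minimal change of the
bijection of Freund and Lehmann.

\begin{theorem}\label{th:ret}
The calibrated revisions that satisfy \Ks{10}--\Ks{12} correspond bijectively
to the total preorders on corrections in which each correction is strictly
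above its proper parts, and is tied with corrections that avoid any prescribed
vocabulary. The revision applies to the models of $K$ the least corrections
that yield models of $\varphi$.
\end{theorem}

\begin{proof}
If $d(ae,bf)=d(a,b)$ with $e\ne f$, then revising $ae$ by $b$ loses the
unrelated belief $\neg f$. So under \Ks{12} all pairs are tight. Put
$c(u,v)=d(u,v)$. Tightness makes $c$ strictly increasing, and~(\ref{eq:tight})
gives $d(a,b)=c(\delta(a,b))$. By~(\ref{eq:dist}), the revision has the stated
form. The required ties come from Lemma~\ref{le:scale}(c).

Conversely, such a preorder, with a constant default rank on top, is a ranking.
Its revision satisfies \Ks{12}, because least corrections touch only topics of
$\varphi$. It is calibrated: if $\rho(\alpha,\varphi)=c(t)$, take for
$(\varepsilon,\chi)$ a fresh correction tied with $t$.

Finally, the revision determines the preorder. Corrections $(u,v)$ and
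$(u',v')$ on disjoint vocabularies compare as $v$ and $v'$ do under
$\le_{uu'}$. Any other comparison reduces to this case by a tie.
\end{proof}

Our last consequence is a complete list. Let topics be single letters. A
revision is \emph{neutral} if it commutes with exchanging two letters and with
replacing a letter by its negation. Let $h(K,\varphi)$ be the least number of
letters that must be reversed in a model of $K$ to satisfy $\varphi$. Dalal's
revision $*_D$ is given by~(\ref{eq:rev}) with $\rho=h$. For
$n\in\{0,1,2,\dots,\infty\}$ and consistent $\varphi$, put
\[K*_n\varphi=\begin{cases}K*_D\varphi&\text{if }h(K,\varphi)\le n,\\
\Cn(\varphi)&\text{otherwise.}\end{cases}\]

\begin{theorem}\label{th:neutral}
Let there be infinitely many letters, each a topic. The neutral revisions that
satisfy \Ks{10} and \Ks{11} are exactly $*_0,*_1,\dots,*_\infty$. Among them,
only $*_0$ satisfies \Ks{9}, and only $*_\infty=*_D$ satisfies \Ks{12}.
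\end{theorem}

\begin{proof}
The revision $*_n$ is neutral. It is ranked: let $c$ count letters and let $r$
be constantly $n+1$.

Conversely, a neutral revision is calibrated, so the lemmas above apply. A
problem is matched by any disjoint copy obtained by renaming and negating
letters, since an involution exchanges the two. Hence $d(a,b)=g(i,j)$ depends
only on the numbers $i$ and $j$ of letters on which $a$ and $b$ differ and
agree. The function $g$ is nondecreasing in both arguments.

We claim that a loose pair has the greatest value of $d$. Let
$d(ae,bf)=d(a,b)=\lambda$ with $e\ne f$. Then $bf\in P(ae,b)$, so
$bf\wedge\ell\in P(ae,b)$ for some fresh literal $\ell$. Applying (B) with
$\psi=f\vee\neg\ell$ gives $d(ae\wedge\neg\ell,\,bf\wedge\ell)=\lambda$. Thus
$(ae,bf)$ is loose too. By repetition there are loose pairs of value $\lambda$
on $N$ letters, for arbitrarily large $N$. Lemma~\ref{le:loose} gives
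$g(i,N-i)\le\lambda$ for all $i\le N$, and the claim follows by monotonicity.

Let $m$ be the least $i$ for which $g(i,0)$ is a greatest value of $d$, with
$m=\infty$ if there is none. Then $m\ge1$, since $g(0,0)<g(1,0)$. For $i<m$,
pairs of type $(i,0)$ are tight, so $g(i,j)=g(i,0)<g(i+1,0)$. For $i\ge m$, the
value $g(i,j)$ is the greatest one. By~(\ref{eq:dist}), $\rho$ is ordered like
$\min(h,m)$, and the revision is $*_{m-1}$.

For the last sentence, $*_0$ satisfies \Ks{9} and $*_D$ satisfies \Ks{12} by
their definitions. If $n\ge1$, the theories $p\wedge q$ and $p\wedge\neg q$
have different revisions by $\neg p$. If $n$ is finite, revising
$p_0\wedge\dots\wedge p_n\wedge q$ by $\neg p_0\wedge\dots\wedge\neg p_n$
loses $q$.
\end{proof}

\subsection{Calibration cannot be omitted}\label{sec:example}

\begin{proposition}\label{pr:example}
Let there be infinitely many letters, each a topic. Some revision satisfies
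\Ks{10} and \Ks{11} and is not ranked.
\end{proposition}

\begin{proof}
Fix letters $p,q,z$. Let $\rho(K,\varphi)$ be the number of the first case that
applies:
\begin{itemize}
\item[0.] $\varphi$ is consistent with $K$;
\item[1.] $\varphi$ is consistent with $p\leftrightarrow q$;
\item[2.] reversing $z$ in some model of $K$ that satisfies $p$ gives a model
of $\varphi$;
\item[3.] none of these holds.
\end{itemize}
By Theorem~\ref{th:grove} this defines a revision. If the value is $2$, then
$p$ and $z$ occur in $\varphi$. It follows that for $\varphi\in L_X$ the value
depends only on $K|X$, which gives \Ks{10}. Facts (i) and (ii) in the proof of
Theorem~\ref{th:main} also hold. For (ii) with $\lambda=2$, note that $z$
occurs in $\varphi$ and hence not in $\psi$. So \Ks{11} holds.

Let $\xi=\neg(p\leftrightarrow q)$ and $\varphi=\xi\wedge\neg z$. Let
$K=\Cn(\xi\wedge z\wedge\ell)$, where $\ell$ is either literal of a fourth
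letter. Then $K*\varphi$ contains $p$ and $\ell$. Suppose that a ranking
defines $*$. Every correction that leads from $K$ to $\varphi$ has the reversal
of $z$ as a part, and this reversal alone reaches $\varphi\wedge\neg p$. Since
$p\in K*\varphi$, the default rank $r(\varphi)$ must be below the costs of all
these corrections. Then $K*\varphi$ is determined by $r$ and $\varphi$ alone.
But it depends on the choice of $\ell$.
\end{proof}

\section{Closing remarks}\label{sec:close}

\subsection{Two responses to a surprise}

An agent that revises with a ranking has two ways to account for an input that
contradicts its theory. It may suppose that the theory was right except on a
few topics, and correct those. Or it may suppose that the theory was worthless,
and return to its defaults. It takes whichever account is ranked better, and
keeps both open if they tie. Neither the costs nor the defaults depend on the
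theory. The theory determines only which corrections are available.

Freund and Lehmann describe the agent that always gives the second account.
Proposition~\ref{pr:nine} shows that a static agent must do so if it accepts
the inclusions of \Ks{11} for related inputs as well. Theorem~\ref{th:main}
shows what a local, calibrated agent gains by accepting them for unrelated
inputs only: it gains the first account and no other. The revisions $*_n$ are
the simplest examples. They forgive a theory up to $n$ errors at a time, and
abandon it when more are found.

\subsection{Conclusion and future work}

For calibrated propositional revisions, two consequences of minimal influence
determine the form of the dependence of $K*\varphi$ on $K$. A common scale for
all theories, minimization over the models of $K$, and a preference for smaller
corrections all follow from them. Three questions remain open.

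The uncalibrated revisions that satisfy \Ks{10} and \Ks{11} have not been
classified. Proposition~\ref{pr:loss} constrains them, and
Proposition~\ref{pr:example} shows that the cost of a correction can then
depend on its context.

The proof of the representation theorem relies on \Ks{8}, since it needs a
linear scale. Freund and Lehmann ask what becomes of their correspondence
without that postulate. The analogous question here is whether partially
ordered corrections and preferential defaults are obtained.

Finally, we used the fact that assignments to disjoint vocabularies combine in
exactly one way. First-order theories in disjoint signatures can be combined in
many ways, and we do not know what should replace corrections in that setting.

\end{document}
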